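\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\br}{\mathbf r}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Identifiability of the bounded-variation inputs of a Brownian unicycle from the distribution of its final position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the problem inverse to computing the statistics of a Brownian unicycle. A vehicle starts from a known configuration, and only the probability distribution of its final position is observed. We assume that rotational noise is always present and that the longitudinal noise amplitude is a constant multiple of the rotational one. Time is measured by the accumulated angular variance. We prove that the distribution determines the duration, the noise ratio, and both the linear and the angular speed at every time, provided that the speeds have bounded variation and the linear speed is nonnegative. When there is no longitudinal noise, the linear speed must also be bounded away from zero and have a derivative of bounded variation. The result holds in every dimension, if the ratio between twisting and steering noise is known. It implies, under the corresponding assumptions, that the distribution of the end-to-end vector of a clamped worm-like chain determines its intrinsic shape and its stiffness profile. The proof represents two derivatives of the cumulant generating function as a Laplace transform, with an exponentially small error. An explicit example shows that uniqueness can fail when the noise ratio varies.
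\end{abstract}
{\bf Keywords:} Brownian motion, Unicycle, Inverse problems, Unknown input reconstruction, Fokker--Planck equation, Worm-like chain.

\newpage
\tableofcontents
\newpage

\section{Introduction}

A body that advances along its own axis, while this axis undergoes rotational diffusion, appears in several fields. It describes a self-propelled particle \cite{KF17}, a wheeled robot with odometry errors \cite{Long12,ZC03} and, with arc length in place of time, a semiflexible polymer \cite{WF96}. In each field, much work has gone into the direct problem: given the inputs, find the distribution of the final configuration.

For the planar unicycle with arbitrary linear and angular speed, Martinelli \cite{Mar15} expressed every moment of this distribution as a multiple integral along the \emph{deterministic trajectory}, the curve that the vehicle would follow without noise. In these integrals every part of the curve contributes to the final statistics. This suggests a converse question. Does the final distribution determine the curve? Without noise it cannot, since infinitely many curves share the same endpoint.

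In this paper we show that, with noise, it does, and that the final orientation is not needed. Suppose that the initial configuration is known, that the ratio between the longitudinal and the rotational noise is constant, and that the commanded motion is forward, with inputs of bounded variation. Then the distribution of the final \emph{position} determines both inputs, as functions of the accumulated angular variance, together with the noise ratio (Theorem \ref{ThMain}). If the longitudinal noise is absent, we need the linear speed to be bounded away from zero and to have one more derivative. In the model of \cite{Mar15}, the distribution determines the length of the trajectory, its curvature at every point and both noise parameters. The inputs may have jumps, and they need not be small, analytic or close to a known reference.

The earlier inverse results known to us use other data or recover less. In robotics, odometry error parameters have been estimated from final errors along known paths \cite{Mar02}. Unknown inputs have been reconstructed from observations made during the motion \cite{BD14,Mar22}. For polymers, it is known how random intrinsic bends change the apparent persistence length \cite{Nel98}, and the block sizes of a heteropolymer have been partly extracted from force--extension curves \cite{JLO04}. Hambly and Lyons \cite{HL10} proved that the full family of iterated integrals determines a path of bounded variation up to tree-like equivalence, but the moments of the final position provide only certain weighted combinations of iterated integrals. Finally, a time-dependent potential in the Schr\"odinger or heat equation on $\mathbb R^n$, $n\ge2$, with sufficient decay, is determined by the final states produced by \emph{all} initial states \cite{AAC26,CR24}. Here there is one initial state, and only a marginal of the final state is observed.

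The closest work in method is Simon's proof of the local Borg--Marchenko theorem \cite{Sim99}. He represents the Weyl function of a Schr\"odinger operator as a Laplace transform, up to an exponentially small error, and analyses the transformed Riccati equation. We borrow this strategy. Our Riccati equation, however, is a partial differential equation. Its Taylor coefficients form an infinite system with unbounded couplings, in which the two inputs propagate at different speeds. We truncate the system at a degree proportional to the large parameter, a device familiar from analytic microlocal analysis \cite{Sjo82}. The main work is to prove a lower bound for the truncated system that is uniform in the degree, and to compare that system with the actual distribution.

Section \ref{SecModel} introduces the model and states the theorem. Section \ref{SecRecovery} proves it, with the longer estimates placed in three appendices. Section \ref{SecAppl} applies it to robots and polymers and gives a counterexample for a varying noise ratio. Section \ref{SecConclusion} discusses what remains open.

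\section{Stochastic motion model}\label{SecModel}

The planar model of \cite{Mar15} is
\begin{equation}\label{EqPlanar}
\left[\begin{aligned}
dx&=\cos\theta\,[v(t)\,dt+\alpha(t)\,dw^0]\\
dy&=\sin\theta\,[v(t)\,dt+\alpha(t)\,dw^0]\\
d\theta&=\omega(t)\,dt+\beta(t)\,dw^1
\end{aligned}\right.
\end{equation}
with independent standard Wiener processes $w^0,w^1$. The final position is unaffected by a deterministic change of clock, so a clock must be chosen before we can speak of uniqueness. We assume $\beta>0$ and use $\frac12\int\beta^2dt$ as time. This makes $\beta=\sqrt2$. We also assume that $\alpha=\ell\beta$ for an unknown constant $\ell\ge0$.

The proof is the same in every dimension, so we work in $\mathbb R^{m+1}$, $m\ge1$, with basis $e_0,\dots,e_m$. The position $\br$ and the orientation $R\in SO(m+1)$ satisfy
\begin{equation}\label{EqModel}
\left[\begin{aligned}
d\br&=Re_0\,[v(t)\,dt+\sqrt2\,\ell\,dw^0]\\
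dR&=R\circ\Big(\sum_{j=1}^mE_{0j}[\omega_j(t)\,dt+\sqrt2\,dw^j]+\sqrt{2\chi}\sum_{1\le i<j\le m}E_{ij}\,dw^{ij}\Big)
\end{aligned}\right.
\end{equation}
for $0\le t\le T$, where:
\begin{itemize}
\item the initial configuration is $\br(0)=0$, $R(0)=I$;
\item $E_{ij}=e_je_i^\top-e_ie_j^\top$, and $\circ$ denotes the Stratonovich differential;
\item the Wiener processes are standard and independent;
\item $\chi\ge0$ is the relative intensity of the twisting noise, which is absent in the plane.
\end{itemize}
For $m=1$ this is (\ref{EqPlanar}). We write $\av{\cdot}$ for the mean value. Functions of bounded variation are taken to be right-continuous on $[0,T)$.

\begin{definition}\label{DefAdm}
A motion $(T,\ell,v,\omega)$, with $0<T<\infty$, is \emph{admissible} if $\omega=(\omega_1,\dots,\omega_m)$ has bounded variation and one of the following holds:
\begin{itemize}
\item $\ell>0$, and $v$ is nonnegative and has bounded variation;
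\item $\ell=0$, $\inf v>0$, and $v$ is a primitive of a function of bounded variation.
\end{itemize}
\end{definition}

\begin{theorem}\label{ThMain}
Fix $m\ge1$ and $\chi\ge0$. If the final positions of two admissible motions $(T,\ell,v,\omega)$ and $(\tilde T,\tilde\ell,\tilde v,\tilde\omega)$ have the same probability distribution, then
\[
T=\tilde T,\qquad \ell=\tilde\ell,\qquad v=\tilde v,\qquad\omega=\tilde\omega .
\]
\end{theorem}

Throughout the paper a tilde refers to the second motion.

\section{Recovery of the deterministic motion}\label{SecRecovery}

\subsection{The planar case with the final orientation}

If the final orientation is also observed, the planar problem is elementary. Let $\overline\theta(t)=\int_0^t\omega$. The mean $\av{e^{i\theta(T)}}=e^{i\overline\theta(T)-T}$ gives $T$ and $e^{i\overline\theta(T)}$. Separating the independent angular increments, as in \cite{Mar15}, we find for $j=0,1,2,\dots$
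\[
\av{[x(T)+iy(T)]\,e^{ij[\theta(T)-\overline\theta(T)]}}=e^{-j^2T}\int_0^Tv(t)e^{i\overline\theta(t)}e^{-(2j+1)t}\,dt .
\]
Polynomials in $e^{-2t}$ are dense in $C[0,T]$, so these numbers determine the deterministic velocity $ve^{i\overline\theta}$.

Without the orientation, only the case $j=0$ of this linear family is available. The higher moments of the position depend nonlinearly on the trajectory. We will use all of them together, through their generating function.

\subsection{Reduction to a Riccati equation}

In the rest of this section and in the appendices, $t$ denotes a working clock that runs over $[0,L]$. If $\ell>0$ it is the clock of (\ref{EqModel}), and $L=T$. If $\ell=0$ it is the integral of $\sqrt v$ with respect to that clock. We regard $v,\omega,\br,R$ as functions of the working clock, without rescaling their values.

Let $\lambda>0$, let $n=(n_0,\dots,n_m)$ be a unit vector, and write $n_0=\cos\vartheta$ with $0\le\vartheta\le\pi$. Near $e_0$ we use the real analytic coordinate $\xi\in\mathbb R^m$ that has the direction of $(n_1,\dots,n_m)$ and the length given in the following table. The table also defines the other quantities that depend on the case.

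\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $\ell>0$ & $\ell=0$\\
\hline\hline
$k$ & $2\ell\lambda$ & $\sqrt{2\lambda}$\\
$\kappa(t)$ & $1$ & $\sqrt{v(t)}$\\
$q(t)$ & $v(t)/\ell$ & $0$\\
$V(t,n)$ & $\lambda v(t)n_0+\ell^2\lambda^2n_0^2$ & $\lambda\kappa(t)n_0$\\
$S(n)$ & $\frac12(\cos\vartheta-1)$ & $2(\cos\frac\vartheta2-1)$\\
$W(n)$ & $\frac14\sin^2\vartheta$ & $\sin^2\frac\vartheta2$\\
$|\xi|$ & $2\tan\frac\vartheta2$ & $4\tan\frac\vartheta4$\\
\hline
\end{tabular}
\end{center}

\noindent We define the \emph{profile} of the motion by
\[
f=(f_0,f_1,\dots,f_m)=(\kappa'+q,\ \omega_1,\dots,\omega_m).
\]
It has bounded variation by Definition \ref{DefAdm}. The motion is determined by $\ell$, $L$, $\kappa(0)$ and $f$. Indeed, if $\ell>0$ then $v=\ell f_0$. If $\ell=0$ then $\kappa=\kappa(0)+\int f_0$, $v=\kappa^2$, and the original clock is $\int dt/\kappa$.

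Introduce the rotation fields $X_{ij}=n_j\partial_{n_i}-n_i\partial_{n_j}$, put $X_j=X_{0j}$, and set
\[
\cL=\sum_{j=1}^mX_j^2+\chi\sum_{1\le i<j}X_{ij}^2,\qquad
\cL_t=\frac1{\kappa(t)}\Big(\cL+\sum_{j=1}^m\omega_j(t)X_j\Big),
\]
\[
\Gamma(\phi,\psi)=\sum_{j=1}^mX_j\phi\,X_j\psi+\chi\sum_{1\le i<j}X_{ij}\phi\,X_{ij}\psi .
\]
The remaining displacement, seen from the vehicle at time $t$, is $Z_t=R(t)^\top[\br(L)-\br(t)]$. The process $n(s)=R(s)^\top R(t)n$, $s\ge t$, is a diffusion on the sphere with generator $\cL_s$. Averaging first over the longitudinal noise, we obtain
\begin{equation}\label{EqFK}
u(t,n)\equiv\av{e^{\lambda n\cdot Z_t}}=\av{\exp\int_t^LV(s,n(s))\,ds}.
\end{equation}
The data of the inverse problem are the values $u(0,n)$, for all $\lambda$ and $n$.

The last exponent in (\ref{EqFK}) is a polynomial in $n$ of degree at most two, with coefficients bounded by $Ck^2$ for $k\ge1$. Thus $u$ is smooth in $n$, and
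\begin{equation}\label{EqCrude}
|\nabla_n^j\log u|\le C_jk^{2j},\qquad j\ge1 .
\end{equation}
By the Markov property and It\^o's formula, $u$ and its derivatives in $n$ are Lipschitz in $t$, and
\[
\cH u\equiv(\partial_t+\cL_t+V)u=0,\qquad u(L,\cdot)=1 .
\]
This and all later differential equations hold for almost every $t$.

We have $X_jn_0=n_j$, $\cL n_0=-mn_0$ and $\sum_jn_jX_j=-\sin\vartheta\,\partial_\vartheta$. The twisting fields annihilate $n_0$. Hence $\Gamma(S,\cdot)=(\partial_\vartheta S)\,\partial_\vartheta$, and in both columns of the table
\begin{equation}\label{EqIdent}
\Gamma(S,S)=W,\qquad 2\Gamma(S,\cdot)=-\xi\cdot\nabla_\xi,\qquad V=V(t,e_0)-k^2\kappa W+kqS,
\end{equation}
\begin{equation}\label{EqJets}
S=-\tfrac14|\xi|^2+O(|\xi|^4),\qquad X_jS=\tfrac12\xi_j+O(|\xi|^3),\qquad \cL S=-\tfrac m2+O(|\xi|^2).
\end{equation}
Put $\cE(t)=\int_t^L[V(s,e_0)-mk/2]\,ds$. For any function $\phi(t,\xi)$, and $\Psi=\cE+k\kappa S+\phi$, the identities (\ref{EqIdent}) give
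\begin{equation}\label{EqRiccati}
e^{-\Psi}\cH e^{\Psi}=\partial_t\phi-k\,\xi\cdot\nabla\phi+kg+\cQ\phi,
\end{equation}
where:
\begin{itemize}
\item $g=\cL S+\frac m2+f_0S+\sum_{j=1}^mf_jX_jS$ vanishes at $\xi=0$ and is affine in the profile;
\item $\cQ\phi=\cL_t\phi+\kappa^{-1}\Gamma(\phi,\phi)$ is an operator that does not depend on $k$.
\end{itemize}
In particular, the right side of (\ref{EqRiccati}) vanishes for
\begin{equation}\label{EqPhi}
\phi=\log u-\cE-k\kappa S .
\end{equation}

\subsection{Recovery of the duration and of the noise ratio}

Let $\cC$ be the cap $\{\vartheta\le\pi/6\}$. The following leading-order estimate is proved in appendix \ref{AppLeading}.

\begin{lemma}\label{LemLeading}
For an admissible motion, $\log u(t,n)=\cE(t)+k\kappa(t)S(n)+o(k)$ as $k\to\infty$, uniformly for $n\in\cC$ and for $t$ in compact subsets of $[0,L)$.
\end{lemma}

At $t=0$ the lemma reads
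\[
\log u(0,n)=\begin{cases}
\ell^2L\lambda^2+\lambda\big[\int_0^Lv-m\ell L+\ell(n_0-1)\big]+o(\lambda),&\ell>0,\\[3pt]
\lambda\int_0^L\kappa+\sqrt{2\lambda}\,\big[\kappa(0)S(n)-\frac{mL}2\big]+o(\sqrt\lambda),&\ell=0 .
\end{cases}
\]
The order of growth distinguishes the two cases. In the first, the dependence on $n$ gives $\ell$, and the leading term then gives $L$. In the second, the coefficient of $\sqrt\lambda$ gives $L$ at $n=e_0$, and then $\kappa(0)$ at any other point of $\cC$. We have proved:

\begin{lemma}\label{LemParam}
The distribution of the final position of an admissible motion determines $\ell$, $L$ and $\kappa(0)$.
\end{lemma}

\subsection{Recovery of the inputs near the starting point}

Let $M(k)$ be the vector of the Taylor coefficients of degrees one and two, at $\xi=0$, of the function $\phi(0,\xi)$ in (\ref{EqPhi}). By Lemma \ref{LemParam}, the data determine $M(k)$.

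To see why $M$ is useful, suppose for a moment that $\cQ$ and the terminal condition were absent. By (\ref{EqJets}) and (\ref{EqRiccati}), the coefficient of $\xi_j$ would be $\frac k2\int e^{-kt}f_j\,dt$. The coefficient of $\xi_1^2$ would be $-\frac k4\int e^{-2kt}f_0\,dt$ plus a known term. Thus $M$ would give the Laplace transform of the profile. But the profile at a positive time contributes only an exponentially small amount, so an expansion in powers of $1/k$ cannot justify this argument. The next proposition supplies the accuracy that is needed.

For a real Radon measure $a$ on $[0,\infty)$ we write
\[
\|a\|_\sigma=\int e^{-\sigma\tau}|a|(d\tau),\qquad \widehat a(k)=\int e^{-k\tau}a(d\tau).
\]
For a vector of measures we add the norms of the components.

\begin{proposition}\label{PropKey}
Consider two admissible motions with the same $\ell$, $L$ and $\kappa(0)$. There are constants $\epsilon\in(0,L)$ and $\Lambda,C,c>0$, and vectors of measures $a^N,\tilde a^N$ for $N\ge2$, with the following properties.
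\begin{itemize}
\item[(i)] $\|a^N\|_{\Lambda N}\le C$ and $\|a^{N+1}-a^N\|_{\Lambda(N+1)}\le C2^{-N}$.
\item[(ii)] $M(k)=\widehat{a^{N(k)}}(k)+O(e^{-ck})$ as $k\to\infty$, where $N(k)=\lfloor k/(2\Lambda)\rfloor$.
\item[(iii)] $|f(t)-\tilde f(t)|\le Ce^{2\sigma t}\|a^N-\tilde a^N\|_\sigma$ for $0\le t<\epsilon$ and $\sigma\ge\Lambda N$.
\end{itemize}
Properties (i) and (ii) also hold for the second motion.
\end{proposition}

Properties (i) and (iii) are proved in appendix \ref{AppMeasures}, and (ii) in appendix \ref{AppError}. They imply local uniqueness.

\begin{proposition}\label{PropLocal}
Consider two admissible motions with the same $\ell$, $L$ and $\kappa(0)$. If $M(k)-\tilde M(k)=O(e^{-ck})$ for some $c>0$, then $f=\tilde f$ on $[0,t_1)$ for some $t_1>0$.
\end{proposition}

\begin{proof}
The constant $c>0$ may decrease from line to line. Put $\tau_0=(\log2)/(2\Lambda)$. By (i), the total variation of $a^{N+1}-a^N$ on $[0,\tau_0]$ is $O(2^{-N/2})$. Hence the restrictions of $a^N$ to $[0,\tau_0]$ converge, at this rate, to a vector $a$ of finite measures. Since $k/2\ge\Lambda N(k)$, we also have
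\[
\int_{\tau>\tau_0}e^{-k\tau}|a^{N(k)}|(d\tau)\le e^{-k\tau_0/2}\|a^{N(k)}\|_{k/2}\le Ce^{-k\tau_0/2}.
\]
Together with (ii), this gives
\begin{equation}\label{EqLimit}
\|a^{N(k)}-a\|_k=O(e^{-ck}),\qquad M(k)=\widehat a(k)+O(e^{-ck}).
\end{equation}
The same holds for the second motion. Therefore the Laplace transform of $a-\tilde a$ is $O(e^{-ck})$, and we may take $c<\tau_0$.

Each component of
\[
k\longmapsto\int_{[0,c)}e^{k(c-\tau)}(a-\tilde a)(d\tau)
\]
is an entire function of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants, it is bounded everywhere, and hence constant. It tends to zero as $k\to-\infty$, so it vanishes. Thus $a=\tilde a$ on $[0,c)$. (This fact about Laplace transforms is classical; compare \cite[Theorem A.2.2]{Sim99}.)

It follows that $\|a-\tilde a\|_k=O(e^{-ck})$. By (\ref{EqLimit}), the same bound holds for $\|a^{N(k)}-\tilde a^{N(k)}\|_k$. Apply (iii) with $\sigma=k$ and let $k\to\infty$. We obtain $f(t)=\tilde f(t)$ for $t<\min(\epsilon,c/2)$.
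\end{proof}

\subsection{Recovery of the whole motion}

A part of the motion that is already known can be removed from the data. Here we use the fact that the moments up to a given order satisfy a closed linear system.

\begin{lemma}\label{LemStrip}
The distribution of $Z_0$ and the motion on $[0,t)$ determine the distribution of $Z_t$.
\end{lemma}

\begin{proof}
For a polynomial $P$ on $\mathbb R^{m+1}$, put $(\mathcal T_tP)(y)=\av{P(\br(t)+R(t)y)}$. This operator depends only on the motion on $[0,t)$. By It\^o's formula,
\[
\frac d{dt}\mathcal T_t=\mathcal A_t\mathcal T_t,\qquad\mathcal T_0=I .
\]
Here $\mathcal A_t$ is a linear combination, with bounded time-dependent coefficients, of $\partial_{y_0}$, $\partial_{y_0}^2$, the rotation fields in the variable $y$, and their squares. None of these operators raises the degree. On the polynomials of degree at most $N$, the operator $\mathcal T_t$ is therefore the fundamental matrix of a finite linear system, and it is invertible.

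We have $Z_0=\br(t)+R(t)Z_t$, with $Z_t$ independent of $(\br(t),R(t))$. Hence
\[
\av{P(Z_t)}=\av{(\mathcal T_t^{-1}P)(Z_0)}
\]
for every $P$. By (\ref{EqFK}) all exponential moments of $Z_t$ are finite, so its moments determine its distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
By Lemma \ref{LemParam}, the two motions have the same $\ell$, $L$ and $\kappa(0)$. Let $t_*\in[0,L]$ be the largest time such that $f=\tilde f$ on $[0,t_*)$, and suppose that $t_*<L$. The motions agree on $[0,t_*)$. By Lemma \ref{LemStrip}, $Z_{t_*}$ and $\tilde Z_{t_*}$ have the same distribution. These are the final positions of two admissible motions with profiles $f(t_*+\cdot)$ and $\tilde f(t_*+\cdot)$. By Lemma \ref{LemParam} and Proposition \ref{PropLocal}, the two profiles agree on an initial interval. This contradicts the choice of $t_*$. Hence $f=\tilde f$ on $[0,L)$, and the motions coincide.
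\end{proof}

\section{Identifiability for constant and for varying noise ratio}\label{SecAppl}

We now return to the clock of (\ref{EqModel}) and translate the theorem into the usual parameters of the applications.

\subsection{Constant ratio: wheeled robots}

In \cite{Mar15} the variances grow in proportion to the commanded distance $s$:
\begin{equation}\label{EqOdometry}
d(x+iy)=e^{i\theta}\big[ds+K_r^{1/2}dw^0(s)\big],\qquad d\theta=\mu(s)\,ds+K_\theta^{1/2}dw^1(s),\qquad0\le s\le s_f .
\end{equation}

\begin{corollary}
In the model (\ref{EqOdometry}), let the initial configuration be known, let $K_\theta>0$ and $K_r\ge0$, and let $\mu$ have bounded variation. The distribution of $(x(s_f),y(s_f))$ determines $s_f$, $K_\theta$, $K_r$ and $\mu$, and hence the deterministic trajectory.
\end{corollary}

\begin{proof}
With $t=K_\theta s/2$ we obtain the admissible motion with $T=K_\theta s_f/2$, $\ell=\sqrt{K_r/K_\theta}$, $v=2/K_\theta$ and $\omega=2\mu/K_\theta$. These relations can be inverted.
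\end{proof}

The differential drive model of \cite{Long12,ZC03}, with independent wheel errors of equal and constant intensity, is also covered. The sum and the difference of the wheel errors are independent, so this model is (\ref{EqPlanar}) with constant $\alpha,\beta>0$. Suppose that $v\ge0$, that both speeds have bounded variation, and that the physical duration $t_f$ is known. Then $T=\beta^2t_f/2$ gives $\beta$, and the final distribution determines $\alpha$, $v$ and $\omega$ in physical time.

Uniqueness also gives consistent estimation from repeated trials. Extend the inputs by zero, and define the distance between two motions as
\[
|T-\tilde T|+|\ell-\tilde\ell|+\|v-\tilde v\|_{L^1}+\|\omega-\tilde\omega\|_{L^1}.
\]

\begin{corollary}
Let $\mathcal K$ be a compact set of admissible motions with uniformly bounded inputs. Observe independent final positions of one motion in $\mathcal K$. Choose a motion in $\mathcal K$ whose final distribution is closest to the empirical distribution in the Prokhorov distance. As the number of trials grows, this estimate converges almost surely to the true motion.
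\end{corollary}

\begin{proof}
By Gronwall's inequality, the final position depends continuously on the motion in mean square. By Theorem \ref{ThMain}, the map from $\mathcal K$ to final distributions is a continuous injection, so its inverse is continuous. The distance between the estimated and the true distribution is at most twice the distance between the empirical and the true one, and the latter tends to zero almost surely.
\end{proof}

By Helly's selection theorem, such a set is obtained in (\ref{EqOdometry}) by restricting $s_f$ and $K_\theta$ to compact subsets of $(0,\infty)$ and imposing upper bounds on $K_r$, $\sup|\mu|$ and the variation of $\mu$.

\subsection{Constant ratio: worm-like chains}

Consider an inextensible worm-like chain, without self-interaction, in two or three dimensions. Let $B(s)$ be its isotropic bending stiffness in thermal units. In three dimensions, let its twisting stiffness be $B(s)/\chi$. An intrinsic twist can be removed by a deterministic rotation of the frame about the tangent, because the bending noise is invariant under such rotations. Let $\mu(s)$ be the intrinsic curvature vector in the resulting frame. The bending increments then have mean $\mu\,ds$ and variance $ds/B$ per component. With $t=\int ds/(2B)$, the chain is the model (\ref{EqModel}) with $\ell=0$, $v=2B$ and $\omega=2B\mu$. Theorem \ref{ThMain} gives the following.

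\begin{corollary}
Suppose that $\inf B>0$, that $B$ is a primitive of a function of bounded variation, and that $\mu$ has bounded variation. In three dimensions, suppose that the constant $\chi$ is known. Then the distribution of the end-to-end vector, in the frame of the first end, determines the length of the chain, its stiffness profile $B$ and its intrinsic centre line.
\end{corollary}

\subsection{Varying ratio: a counterexample}

The assumption that $\ell$ is constant cannot simply be dropped. In (\ref{EqModel}), take a smooth decreasing function $\ell(t)$ with $\ell(T)=0$, and set $\omega=0$ and $v=m\ell-\ell'$. By It\^o's formula,
\[
d(Re_0)=-mRe_0\,dt+\sqrt2\sum_{j=1}^mRe_j\,dw^j,\qquad\text{so}\qquad
d(\br+\ell Re_0)=\sqrt2\,\ell\sum_{j=0}^mRe_j\,dw^j .
\]
Since $R$ is orthogonal, the last sum is the differential of a standard Wiener process in $\mathbb R^{m+1}$, by L\'evy's characterization. Thus $\br(T)$ is exactly Gaussian, with mean $\ell(0)e_0$ and covariance $2\int_0^T\ell^2dt$ times the identity.

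The choices $\ell=1-t/3$ with $T=3$, and $\ell=(1-t/5)^2$ with $T=5$, both give $\mathcal N(e_0,2I)$. Their deterministic trajectories are segments of the different lengths $1+3m/2$ and $1+5m/3$.

\section{Conclusion}\label{SecConclusion}

We proved that an admissible motion of a Brownian unicycle, started from a known configuration, is determined by the distribution of its final position. The noise, which degrades a single measurement of the endpoint, records the whole deterministic trajectory in the statistics of that endpoint. In particular, for curvature of bounded variation, the position moments computed in \cite{Mar15} distinguish any two trajectories with the same initial configuration.

The result concerns uniqueness and consistency, and it gives no rate. The proof uses exponentially small terms of the generating function, so we expect reconstruction from samples to be severely ill-conditioned. We have not treated rougher inputs, reversals of the linear speed, or noiseless turns on the spot. It also remains open how much of the trajectory is determined by the distribution of the final distance $|\br(T)|$ alone.

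\newpage
\appendix

\section{Computation of the leading order of $\log u$}\label{AppLeading}

We prove Lemma \ref{LemLeading} by comparison. By It\^o's formula and (\ref{EqFK}), a function $F$ with $\cH F\le0$ and $F(L,\cdot)\ge1$ satisfies $F\ge u$. Likewise, $F\le u$ on a cap if $\cH F\ge0$ there, $F(L,\cdot)\le1$, and $F$ vanishes on the boundary of the cap.

We first modify $S$ away from $e_0$. Multiplying $\partial_\vartheta S$ by a cutoff, we obtain a smooth function $S_c$ of $\vartheta$ that equals $S$ on $\cC'=\{\vartheta\le\pi/4\}$ and is constant for $\pi/3\le\vartheta\le\pi/2$. We extend it to the other hemisphere as a constant if $\ell=0$, and by the symmetry $n\mapsto-n$ if $\ell>0$. Then $\Gamma(S_c,S_c)\le W$ everywhere.

The zeros of $W$ are $e_0$ and, if $\ell>0$, also $-e_0$. The function $\sqrt W$ is comparable to the distance from these zeros. At each of them $S_c$, $X_jS_c$ and $\cL S_c+m/2$ vanish, so these functions are $O(\sqrt W)$. For a smooth function $b(t)$ and $\Psi_b=\cE+kb\kappa S_c$, the last identity in (\ref{EqIdent}) therefore gives
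\begin{equation}\label{EqBarrier}
e^{-\Psi_b}\cH e^{\Psi_b}=\frac m2(1-b)k+k^2\kappa\big[b^2\Gamma(S_c,S_c)-W\big]+kqS+O(k\sqrt W).
\end{equation}
The constant in the last term may depend on $b$. Fix $\eta\in(0,\min(1,L))$, and note that $Ck\sqrt W-\eta k^2\kappa W$ is bounded above independently of $k$.

\medskip\noindent{\bf Upper bound.} Choose $0\le b\le1-\eta$ with $b(L)=0$ and $b=1-\eta$ on $[0,L-\eta]$. Put
\[
F=\exp\Big(\Psi_b+k\int_t^L\big[\tfrac m2(1-b)+\eta\big]ds\Big).
\]
Since $qS\le0$ and $1-b^2\ge\eta$, equation (\ref{EqBarrier}) gives $\cH F/F\le-\eta k+C_\eta$, which is negative for large $k$. Also $F(L,\cdot)=1$. Hence
\[
\log u\le\cE+k\kappa S+C\eta k\qquad\text{on }[0,L-\eta]\times\cC,
\]
with $C$ independent of $\eta$.

\medskip\noindent{\bf Lower bound.} Take $b=1+\eta$, and let $S_*<0$ be the value of $S$ on the boundary of $\cC'$. On $\cC'$ define
\[
F_1=e^{\cE-m\eta k(L-t)+kb\kappa S},\qquad F_2=e^{\cE-m\eta k(L-t)+kb\kappa S_*}.
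\]
On this cap $\Gamma(S_c,S_c)=W$ and $qS=O(\sqrt W)$. Thus (\ref{EqBarrier}) gives $\cH F_1/F_1\ge m\eta k/2-C_\eta\ge1$ for large $k$. On the other hand,
\[
\cH F_2/F_2=-k^2\kappa W+O(k).
\]
For large $k$ this is negative on $\cC'\setminus\cC$. On $\cC$ it is at most $Ck$, and there $F_2\le e^{-ck}F_1$. So $\cH(F_1-F_2)\ge0$ on all of $\cC'$. The function $F_1-F_2$ vanishes on the boundary and is at most $1$ at $t=L$. Consequently $u\ge F_1-F_2\ge F_1/2$ on $\cC$, and
\[
\log u\ge\cE+k\kappa S-C\eta k-\log2 .
\]
Since $\eta$ is arbitrarily small, Lemma \ref{LemLeading} follows.

\section{Computation of the measures $a^N$}\label{AppMeasures}

We solve (\ref{EqRiccati}), truncated at degree $N$, on a short interval $[0,\epsilon)$. Each function of $k$ is replaced by a measure of which it is the Laplace transform. Products then become convolutions, and $e^{-k\tau}$ becomes the unit mass $\delta_\tau$. We will use
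\[
\|a*b\|_\sigma\le\|a\|_\sigma\|b\|_\sigma,\qquad\|\delta_\tau*a\|_\sigma=e^{-\sigma\tau}\|a\|_\sigma .
\]
In this appendix the constants $A$, $C$ and $C_1$ may depend on the two motions, but not on $\epsilon$, $\sigma$, $N$ or $\Lambda$.

\subsection{Norms and source term}

Fix $\rho\in(0,1)$ so small that the ball $|\xi|\le\rho$ lies in $\cC$, and that the Taylor series in $\xi$ of $S$, $X_jS$, $\cL S$ and of the coefficients of $\cL$, $\Gamma$ and $X_{ij}$ converge absolutely at $(\rho,\dots,\rho)$.

We consider power series $F=\sum_\gamma F_\gamma(t)\xi^\gamma$, $0\le t<\epsilon$, whose coefficients are measures on $[0,\infty)$. Measurability and integration in $t$ are understood setwise, on bounded Borel sets. Real numbers are identified with multiples of $\delta_0$. For $p=0,1,2$ define
\[
|F|_p=\sum_\gamma\rho^{|\gamma|}\sup_te^{-p\sigma t}\|F_\gamma(t)\|_\sigma,\qquad
[F]_p=\sum_\gamma|\gamma|\,\rho^{|\gamma|}\sup_te^{-p\sigma t}\|F_\gamma(t)\|_\sigma .
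\]
These quantities do not increase when $\sigma$ or $p$ increases, or when $\rho$ decreases. Let $\Pi_N$ retain the terms with $1\le|\gamma|\le N$. For $\Phi=\Pi_N\Phi$ we have
\begin{equation}\label{EqAlgebra}
|FF'|_p\le|F|_0|F'|_p,\qquad|\partial_i\Phi|_p\le\rho^{-1}[\Phi]_p,\qquad|\partial_i\partial_j\Phi|_p\le N\rho^{-2}[\Phi]_p .
\end{equation}

Let $h$ have bounded variation on $[0,\epsilon)$. Extend it by zero, and let $Dh$ be its distributional derivative. This is a finite measure on $[0,\epsilon]$, and $h(t)=Dh([0,t])$. Hence
\begin{equation}\label{EqPointwise}
\sup_{s\le t}|h(s)|\le e^{p\sigma t}\|Dh\|_{p\sigma}.
\end{equation}
For an integer $\nu\ge1$ define the measure
\[
I_\nu h(t)=\frac1\nu\int_{[0,\epsilon]}\delta_{\nu(s-t)_+}\,Dh(ds).
\]
Integration by parts shows that its Laplace transform is $k\int_t^\epsilon e^{-k\nu(s-t)}h(s)\,ds$. Thus bounded variation absorbs the large factor $k$ in front of $g$ in (\ref{EqRiccati}). We need three estimates:
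\begin{align}
\nu\,e^{-p\sigma t}\|I_\nu h(t)\|_\sigma&\le\|Dh\|_{p\sigma}\qquad\text{if }p\le\nu,\label{EqI1}\\
\nu\,\|I_\nu h(0)\|_\sigma&=\|Dh\|_{\nu\sigma},\label{EqI2}\\
e^{-\sigma t}\|I_1h(0)-\delta_t*I_1h(t)\|_\sigma&\le2\|Dh\|_{2\sigma}.\label{EqI3}
\end{align}
The first follows from $pt+\nu(s-t)_+\ge ps$. The second holds because $s\mapsto\nu s$ is injective. In the third, the measure on the left is $\int_{[0,t]}(\delta_s-\delta_t)\,Dh(ds)$.

Write $g=\sum_{\gamma\ne0}g_\gamma(t)\xi^\gamma$ and put
\[
G=\sum_{\gamma\ne0}(I_{|\gamma|}g_\gamma)(t)\,\xi^\gamma .
\]
The norm $\|Df_j\|_0$ is at most $2\sup|f_j|$ plus the variation of $f_j$. By (\ref{EqI1}) with $p=0$, there is therefore a constant $A$ such that $[G]_0\le A$ and $[\tilde G]_0\le A$.

\subsection{The truncated equation and property (i)}

Define $J_NF$ by
\[
(J_NF)_\gamma(t)=\int_t^\epsilon\delta_{|\gamma|(s-t)}*F_\gamma(s)\,ds\qquad(1\le|\gamma|\le N),
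\]
all other coefficients being zero. The truncated equation is
\begin{equation}\label{EqFixed}
\Phi=\Pi_NG+J_N\cQ\Phi .
\end{equation}
Integrating $e^{-\sigma|\gamma|(s-t)}$ gives $[J_NF]_0\le\sigma^{-1}|F|_0$.

Let $\mathcal B_N$ be the complete metric space of all $\Phi=\Pi_N\Phi$ with $[\Phi]_0\le2A$. The operator $\cQ$ consists of a linear part of order two and a part quadratic in the gradient. By (\ref{EqAlgebra}),
\begin{equation}\label{EqLip}
|\cQ\Phi-\cQ\Phi'|_p\le C_1N[\Phi-\Phi']_p\qquad(\Phi,\Phi'\in\mathcal B_N).
\end{equation}
We choose $C_1\ge1$ so that this holds for both motions, and also with $\rho/2$ in place of $\rho$.

Let $\Lambda\ge2C_1$ and $\sigma=\Lambda N$. Since $\cQ0=0$, the right side of (\ref{EqFixed}) maps $\mathcal B_N$ into itself, with Lipschitz constant at most $1/2$. Let $\Phi^N$ be its fixed point. Then
\begin{equation}\label{EqBound}
[\Phi^N]_0\le2A\qquad\text{for every }\sigma\ge\Lambda N .
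\end{equation}
We define
\[
a^N=\big(\Phi^N_\gamma(0)\big)_{1\le|\gamma|\le2}.
\]
The first bound in (i) follows from (\ref{EqBound}). For the second, subtract the equations for $N$ and $N+1$:
\[
\Phi^{N+1}-\Phi^N=(\Pi_{N+1}-\Pi_N)\Phi^{N+1}+J_N(\cQ\Phi^{N+1}-\cQ\Phi^N).
\]
Take the norm $[\cdot]_0$ with $\sigma=\Lambda(N+1)$ and with radius $\rho/2$. The first term on the right is homogeneous of degree $N+1$, so by (\ref{EqBound}) its norm is at most $2^{-N}A$. By (\ref{EqLip}), the second term has at most half the norm of the left side. Hence the left side has norm at most $2^{1-N}A$. This proves (i).

\subsection{Comparison of two motions and property (iii)}

Let $\sigma\ge\Lambda N$. Put $h=f-\tilde f$ and
\[
\Delta=\Phi^N-\tilde\Phi^N,\qquad\Theta=\Pi_N(G-\tilde G),\qquad F=\cQ\Phi^N-\tilde\cQ\tilde\Phi^N,
\]
so that $\Delta=\Theta+J_NF$. For $p=1,2$ set
\[
H_p=\sum_{j=0}^m\|Dh_j\|_{p\sigma},\qquad\Sigma_p=[\Delta]_p+H_p,\qquad\cD=\|a^N-\tilde a^N\|_\sigma .
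\]
All these quantities are finite.

The difference $\kappa-\tilde\kappa$ is zero if $\ell>0$, and it equals $\int_0^th_0$ if $\ell=0$. By (\ref{EqPointwise}), the time-dependent coefficients $1/\kappa$ and $\omega_j/\kappa$ of $\cQ$ differ from those of $\tilde\cQ$ by at most $Ce^{p\sigma t}H_p$. Combining this with (\ref{EqAlgebra}), (\ref{EqLip}) and (\ref{EqBound}), we obtain
\begin{equation}\label{EqF}
|F|_p\le CN\Sigma_p,\qquad|\Pi_2F|_p\le C\Sigma_p .
\end{equation}
There is no factor $N$ in the second bound because $\Pi_2\cQ\Phi$ depends only on $\Pi_4\Phi$.

We claim that
\begin{equation}\label{EqClaim}
[\Delta]_p\le C(H_p+\cD)+C(\epsilon+\Lambda^{-1})\Sigma_p,\qquad p=1,2 .
\end{equation}
Consider first the terms with $|\gamma|\ge p$. By (\ref{EqI1}), $\Theta$ contributes at most $CH_p$ to them. For $J_NF$ we have
\begin{equation}\label{EqJ}
|\gamma|\,e^{-p\sigma t}\|(J_NF)_\gamma(t)\|_\sigma\le\Big(|\gamma|\int_t^\epsilon e^{-\sigma(|\gamma|-p)(s-t)}ds\Big)\sup_se^{-p\sigma s}\|F_\gamma(s)\|_\sigma .
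\end{equation}
The factor in parentheses is at most $3/\sigma$ when $|\gamma|>p$, and at most $2\epsilon$ when $|\gamma|=p$. By (\ref{EqF}), these two groups of terms contribute at most $C\Lambda^{-1}\Sigma_p$ and $C\epsilon\Sigma_p$, respectively.

There remain the terms with $|\gamma|=1$ and $p=2$, for which the exponential in (\ref{EqJ}) grows. For these we integrate from $t=0$, where $\Delta_\gamma$ is a component of $a^N-\tilde a^N$. The equation for $\Delta$ gives
\[
\delta_t*\Delta_\gamma(t)=\Delta_\gamma(0)-\big[\Theta_\gamma(0)-\delta_t*\Theta_\gamma(t)\big]-\int_0^t\delta_s*F_\gamma(s)\,ds .
\]
Take norms and multiply by $e^{-\sigma t}$. By (\ref{EqI3}) and (\ref{EqF}),
\[
e^{-2\sigma t}\|\Delta_\gamma(t)\|_\sigma\le\cD+CH_2+\int_0^te^{-2\sigma s}\|F_\gamma(s)\|_\sigma\,ds\le\cD+CH_2+C\epsilon\Sigma_2 .
\]
This proves (\ref{EqClaim}). We now fix $\Lambda$ large. For all sufficiently small $\epsilon$, the last term in (\ref{EqClaim}) can be absorbed, and
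\begin{equation}\label{EqSigma}
\Sigma_p\le C(H_p+\cD).
\end{equation}

Next evaluate $\Theta=\Delta-J_NF$ at $t=0$, for $|\gamma|=p$. By (\ref{EqF}), (\ref{EqJ}) and (\ref{EqSigma}),
\[
\|\Theta_\gamma(0)\|_\sigma\le\cD+C\epsilon\Sigma_p\le C\cD+C\epsilon H_p .
\]
According to (\ref{EqJets}), the coefficient of $\xi_j$ in $g-\tilde g$ is $h_j/2$, and the coefficient of $\xi_1^2$ is $-h_0/4$. Using (\ref{EqI2}), we conclude that
\begin{align}
\sum_{j=1}^m\|Dh_j\|_\sigma&\le C\|a^N-\tilde a^N\|_\sigma+C\epsilon\sum_{j=0}^m\|Dh_j\|_\sigma,\label{EqAngular}\\
\|Dh_0\|_{2\sigma}&\le C\|a^N-\tilde a^N\|_\sigma+C\epsilon\sum_{j=0}^m\|Dh_j\|_{2\sigma}.\label{EqLinear}
\end{align}
The measures $a^N$ and $\tilde a^N$ do not depend on $\sigma$. We may therefore apply (\ref{EqAngular}) with $2\sigma$ in place of $\sigma$ and add it to (\ref{EqLinear}). The result is $H_2\le C\cD+C\epsilon H_2$. Fixing $\epsilon<L$ small enough gives $H_2\le C\cD$. Property (iii) now follows from (\ref{EqPointwise}).

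\section{Estimate of the truncation error}\label{AppError}

We prove property (ii). From now on $\epsilon$ and $\Lambda$ are fixed, and the constants may depend on them. Let $k$ be large, let $N=\lfloor k/(2\Lambda)\rfloor$, and let $\mathbb B$ be the ball $|\xi|\le\rho/2$.

\medskip\noindent{\bf An approximate solution.} Let $\varphi(t,\xi)$ be the real polynomial obtained from $\Phi^N$ by taking the Laplace transform of each coefficient at $k$. By (\ref{EqBound}) with $\sigma=k$, the function $\varphi$ and its $\xi$-derivatives up to order three are bounded on $[0,\epsilon]\times\mathbb B$, uniformly in $k$. The Laplace transform turns convolutions into products, so (\ref{EqFixed}) gives
\[
\partial_t\varphi-k\,\xi\cdot\nabla\varphi+\Pi_N(kg+\cQ\varphi)=0,\qquad\varphi(\epsilon,\cdot)=0 .
\]
Put $\varphi_0(t)=\int_t^\epsilon(\cQ\varphi)(s,0)\,ds$, which is also bounded, and
\[
U=\exp(\cE+k\kappa S+\varphi+\varphi_0).
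\]
By (\ref{EqRiccati}), $\cH U=\cR U$, where $\cR$ is the sum of the terms of degree greater than $N$ in $kg+\cQ\varphi$. By (\ref{EqLip}), we have $|kg+\cQ\varphi|_0\le Ck$. Hence
\begin{equation}\label{EqResidual}
|\cR|\le Ck\,2^{-N}=O(e^{-ck})\qquad\text{on }[0,\epsilon]\times\mathbb B .
\end{equation}

The ratio $z=u/U$ satisfies
\begin{equation}\label{EqRatio}
\partial_tz+\mathcal G_tz+\cR z=0,\qquad\mathcal G_t=\cL_t+2\kappa^{-1}\Gamma(\varphi,\cdot)-k\,\xi\cdot\nabla .
\end{equation}
By Lemma \ref{LemLeading}, $\log z=o(k)$ uniformly on $[0,\epsilon]\times\mathbb B$. By (\ref{EqCrude}), the $\xi$-derivatives of $\log z$ of orders one to three are $O(k^6)$ there. In particular,
\begin{equation}\label{EqSubexp}
z+z^{-1}+|\nabla z|\le e^{o(k)} .
\end{equation}

\medskip\noindent{\bf The ratio is almost constant at $t=0$.} On $\mathbb B$, the operator $\mathcal G_t$ generates a diffusion
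\[
dY=[\mathbf b(t,Y)-kY]\,dt+\mathbf s(t,Y)\,dw .
\]
The columns of $\mathbf s$ are bounded time-dependent multiples of the rotation fields. Both $\mathbf b$ and $\mathbf s$ are bounded and Lipschitz in space, uniformly in $t$ and $k$. We extend them to $\mathbb R^m$ by composing with the projection onto $\mathbb B$.

For $|\xi|\le\rho/4$, let $Y^\xi$ be the solution that starts from $\xi$ at time $0$, with the same Wiener process for every $\xi$. It\^o's formula and Gronwall's inequality give
\begin{equation}\label{EqCoupling}
\av{|Y^\xi(\epsilon)-Y^0(\epsilon)|^2}\le e^{-(2k-C)\epsilon}.
\end{equation}
For a sufficiently small fixed $\eta>0$ we have, on $\mathbb B$,
\[
\mathcal G_t\,e^{\eta k|\xi|^2}\le\eta k\big(C+C\eta k|\xi|^2-2k|\xi|^2\big)e^{\eta k|\xi|^2}\le\eta k\big(C-k|\xi|^2\big)e^{\eta k|\xi|^2}\le C'k .
\]
By optional stopping, the probability that $Y^\xi$ reaches the boundary of $\mathbb B$ by time $\epsilon$ is at most
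\begin{equation}\label{EqExit}
e^{-\eta k\rho^2/4}\big(e^{\eta k\rho^2/16}+C'k\epsilon\big)=O(e^{-ck}).
\end{equation}

Apply It\^o's formula to $z(t,Y^\xi(t))$, stopped at the boundary or at time $\epsilon$. By (\ref{EqResidual}), (\ref{EqRatio}) and (\ref{EqSubexp}), the mean of the stopped value differs from $z(0,\xi)$ by at most $e^{-ck+o(k)}$. Do the same for $Y^0$ and subtract. By (\ref{EqSubexp}) and (\ref{EqExit}), the event that either process reaches the boundary contributes at most $e^{-ck+o(k)}$. On the complementary event we use the gradient bound in (\ref{EqSubexp}) and the estimate (\ref{EqCoupling}). Thus $|z(0,\xi)-z(0,0)|\le e^{-ck+o(k)}$. Dividing by $z(0,0)$ and decreasing $c$, we obtain
\begin{equation}\label{EqFlat}
|\log z(0,\xi)-\log z(0,0)|\le e^{-ck}\qquad(|\xi|\le\rho/4).
\end{equation}

\medskip\noindent{\bf The Taylor coefficients.} Let $P$ be the part of degrees one and two of the Taylor series of $\log z(0,\cdot)$ at the origin. The third derivatives of $\log z$ are $O(k^6)$. By (\ref{EqFlat}), $P=O(k^6e^{-ck})$ on the ball of radius $e^{-ck/3}$. Rescaling this ball to the unit ball shows that the coefficients of $P$ are $O(k^6e^{-ck/3})$.

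Finally, the function in (\ref{EqPhi}) is $\phi=\varphi+\varphi_0+\log z$. The coefficients of degrees one and two of $\varphi(0,\cdot)$ form the vector $\widehat{a^N}(k)$. Hence $M(k)-\widehat{a^N}(k)$ is the vector of coefficients of $P$. This proves (ii) and completes the proof of Proposition \ref{PropKey}.

\end{document}
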